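# Sharp Limits on Prescribed Performance for Distributed Optimization With Coupled Constraints and Unknown Delays

Claude

*Autonomous unpublished manuscript*

***Abstract*— This article determines how fast a multiagent system can move to the solution of a convex optimization problem when a coupled constraint must be respected on the way. The agents form a strongly connected digraph and start at rest at a feasible point. The transient requirement must hold for all bounded time-varying delays and all start times. For a coupled equality constraint, let the violation be confined to a nonincreasing funnel $\psi(t)$. Guaranteed convergence under given delay bounds is impossible if $\liminf t\psi(t)<W^*$ and possible if $\liminf t\psi(t)>W^*$. For a scalar constraint, $W^*$ is half the round-trip transport cost of the required reallocation, with the delays as link costs. For smooth convex inequality constraints that may never be violated, and a strictly feasible start, we find the exact optimal exponential rate. For two agents, it is a Hilbert projective distance divided by the round-trip time. The lower bounds hold instance by instance for every deterministic causal protocol, even if the agents know the solution. The matching protocols use a common clock and exchange the problem data, but know no delay bound. On undirected graphs, a fully distributed filter added to any convergent solver enforces every funnel with $t\psi(t)\to\infty$. For constant delays without a common clock, the optimal rate is unchanged, and a nontrivial reallocation is possible for all delays exactly when $\psi$ is not integrable.**

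***Index Terms*— All-time feasibility, communication delays, constrained optimization, fundamental limits, multiagent systems, prescribed performance.**

## I. Introduction

When an optimization protocol drives physical agents, its transient is carried out by vehicles or generators. A coupled constraint, such as a power balance, then matters throughout the motion. Keeping it requires the agents to act together, which is difficult when they cannot tell when their messages arrive.

Asymptotic convergence under unknown delays has been studied extensively. Zou *et al.* [1], building on the scattering design of [2], steer second-order agents to the optimum under a coupled equality constraint for arbitrary constant delays on an undirected graph. Delay-free step sizes for time-varying delays are obtained in [3], at the price of an inexact limit. These results do not prescribe the transient violation of a coupled constraint. The article [1] closes by asking for time-varying delays, directed graphs, and prescribed performance, a type of specification developed in [4] and [5].

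A second line of work keeps coupled constraints satisfied at every iteration [6], [7]. Delays are admitted in [8], under the assumption that both ends of a link apply each transfer at the same instant. Recent lower bounds for delayed methods [9] and for coupled constraints [10] concern the cost of *computing* a solution. They leave open the cost of *moving* to it.

The closest results on that cost come from distributed computing. Unbounded delays prevent simultaneous action [11], and the disagreement probability in randomized coordinated attack is at best inversely proportional to the number of rounds [12]. In traffic engineering, relative slack $s$ permits a congestion-free update in about $1/s$ steps [13], and the existence of a finite update can be decided efficiently [14]. We are not aware of an earlier exact rate, or an exact funnel threshold, for general coupled constraints and heterogeneous delays.

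We determine both, taking the constraint violation as the performance output. The agents start at rest at a feasible point, and the guarantee must not depend on the delays or on when each agent is started. The contributions are as follows.

1) For the equality constraint of [1], the achievable funnels have a sharp threshold $W^*/t$ (Theorem 1). In particular, no protocol can enforce a funnel that decays exponentially to zero and also converge, unless no agent has to change its contribution to the constraint.
2) For smooth convex inequality constraints and a strictly feasible start, we give the exact optimal rate $\gamma^*$ of all-time feasible protocols (Theorem 2). It depends only on the delays and on the active constraint gradients at the solution.
3) The protocols attaining these limits exchange the problem data. For the equality constraint on undirected graphs, we also give a local filter that needs no such exchange and enforces every funnel with $t\psi(t)\to\infty$ (Theorem 3). Finally, we determine the limits for time-invariant protocols under constant delays (Theorem 4).

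We use four classical ideas: consistent cuts [15], shifted executions [16], synchronizers [17], and the division of slack among agents [18].

Sections II and III set up the model and reduce it to a static problem. Section IV proves the main theorems, and Section V extends them. Section VI gives examples, and Section VII concludes.

Notations: $\|\cdot\|$ is the Euclidean norm, and $|\cdot|$ is a fixed but arbitrary norm on $\mathbb R^l$. Vector inequalities are componentwise, also when one side is a scalar. The all-ones vector is $\mathbf 1$, and $\mathrm{col}(\cdot)$ stacks vectors.

## II. Preliminaries

Let $\mathcal G=\{\mathcal V,\mathcal E\}$ be a strongly connected digraph on $\mathcal V=\{1,\dots,n\}$. The edge $(j,i)$ carries messages from $j$ to $i$, and $\mathcal N_i=\{j:(j,i)\in\mathcal E\}$. A *delay vector* $T$ gives each edge $(j,i)$ a length $T_{ij}>0$. The diameter $D=D(T)$ is the largest directed distance between two nodes. The set of *cuts* is

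$$\Theta(T)=\{\theta\in\mathbb R^n:\ \theta_i\le\theta_j+T_{ij}\ \ \forall (j,i)\in\mathcal E\},\tag{1}$$

and $\Theta_1(T)$ consists of the cuts with $\theta_1=0$. Every cut satisfies $|\theta_i-\theta_j|\le D$. A cut remains a cut if a constant is added to all entries, or if all entries are clipped to a common interval. If $T'\le T$, then $\Theta(T')\subseteq\Theta(T)$.

For $\delta\in\mathbb R^n$ with zero sum, let $M_T(\delta)$ be the least cost $\sum T_{ij}f_{ij}$ of a nonnegative edge flow with net inflow $\delta_i$ at each node $i$. Linear programming duality gives

$$M_T(\delta)=\max_{\theta\in\Theta(T)}\theta^{\mathrm T}\delta.\tag{2}$$

We also use Stiemke's theorem [19]: for a matrix $C$, either $C^{\mathrm T}\lambda=0$ for some $\lambda>0$, or there is a $\zeta$ with $C\zeta\le0$ and $C\zeta\ne0$.

## III. Problem Description

### A. Constrained Optimization

Consider $n\ge2$ agents

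$$\dot x_i=v_i,\qquad \dot v_i=u_i,\tag{3}$$

with $x_i\in\mathbb R^d$, and let $x=\mathrm{col}(x_1,\dots,x_n)$. They are to reach the minimizer $x^*$ of $\sum_i g_i(x_i)$ over a set $\mathcal X$, subject to one of the coupled constraints

$$e(x):=\sum_{i}(A_ix_i-b_i)=0,\tag{4a}$$

$$h(x):=\sum_i h_i(x_i)\le0 .\tag{4b}$$

Both $e$ and $h$ take values in $\mathbb R^l$. Membership in $\mathcal X$ is required only in the limit. The problem of [1] is (4a) with $\mathcal X$ the consensus subspace, while $\mathcal X=\mathbb R^{nd}$ gives resource allocation.

*Assumption 1:* The $g_i$ are strongly convex, $\mathcal X$ is closed and convex, the components of the $h_i$ are convex and continuously differentiable, and the problem is feasible.

*Assumption 2:* The graph $\mathcal G$ is strongly connected.

*Assumption 3:* The agents rest at $x^0$ for $t\le0$. In case (4a), $e(x^0)=0$. In case (4b), $h(x^0)\le-\sigma$ for some $\sigma>0$.

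We write $\Delta=x^*-x^0$.

*Definition 1:* A *schedule* gives each agent a time $t_i^\circ\ge0$ at which it receives a start command. It gives each edge a function $\tau_{ij}$, bounded above and below by positive constants. Whatever $j$ sends to $i$ at time $t$ arrives at time $t+\tau_{ij}(t)$. The schedule is *bounded by $T$* if $\tau_{ij}(t)\le T_{ij}$ throughout. The *nominal schedule of $T$* has $t_i^\circ=0$ and $\tau_{ij}\equiv T_{ij}$.

*Definition 2:* The *view* of an agent at time $t$ is the record of the start command and the messages it has received by then, with their arrival times. A *protocol* is any rule under which the position of each agent at time $t$, and what it sends at time $t$, are functions of $t$ and of its view. An agent with an empty view is silent and stays at $x_i^0$.

Messages may be continuous signals, and memory and computation are unrestricted. In the lower bounds, the rule may also depend on all problem data, on $x^*$, and on $T$.

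*Definition 3:* A *funnel* is a nonincreasing function $\psi:[0,\infty)\to(0,\infty)$. A protocol *respects* $\psi$ if $|e(x(t))|\le\psi(t)$ for all $t\ge0$ under every schedule. It is *all-time feasible* if $h(x(t))\le0$ for all $t$ under every schedule. It *converges* under a schedule if $x(t)\to x^*$ and $v_i(t)\to0$ for all $i$.

*Remark 1:* Safety is required under every schedule, while speed is measured under the delays that actually occur. Agents with both a common clock and a guaranteed delay bound could agree on a time and traverse the segment from $x^0$ to $x^*$ together. The limits below are the price of lacking this knowledge.

### B. Equivalent Problem

*Definition 4:* A *plan* of duration $L$ from $x'$ to $x''$ consists of bounded measurable functions $y_i:\mathbb R\to\mathbb R^d$ with $y_i(s)=x_i'$ for $s<0$ and $y_i(s)=x_i''$ for $s\ge L$. Put $y[\theta]=\mathrm{col}(y_1(\theta_1),\dots,y_n(\theta_n))$. The plan is *$T$-safe* for a set $S$ if $y[\theta]\in S$ for all $\theta\in\Theta(T)$.

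Two continuous $T$-safe plans with matching endpoints can be joined by a pause of length at least $D$. The result is $T$-safe, because no cut reaches into both plans.

The next lemma turns a protocol into a plan. Lemma 2 will go in the opposite direction.

*Lemma 1:* Fix $t\ge0$, and suppose that a protocol guarantees $x(t)\in S$ under every schedule. Let $x^T(t)$ be the configuration under the nominal schedule of $T$. Then for every $L>t$ there is a plan of duration $L$ from $x^0$ to $x^T(t)$ that is $T$-safe for $S$.

*Proof:* Let $y_i(s)$ be the position that agent $i$ takes at time $t$ if its view is its nominal view at time $\min\{s,t\}$, with nothing received afterward. Then $y_i(s)=x_i^0$ for $s<0$ and $y_i(s)=x_i^T(t)$ for $s\ge t$.

Take a cut $\theta$. By clipping, we may assume $\theta\le t$. Define a schedule by $t_i^\circ=0$ if $\theta_i\ge0$, $t_i^\circ=t+1$ otherwise, and

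$$\tau_{ij}(s)=\begin{cases}T_{ij},&s+T_{ij}\le\theta_i,\\ T_{ij}+t+1,&\text{otherwise.}\end{cases}$$

We claim that at each time $s\le t$, the view of agent $i$ equals its nominal view at time $\min\{s,\theta_i\}$. This is clear for $s<0$, and we use induction in steps of $T_{\min}=\min T_{ij}$. The messages from $j$ that reach $i$ by time $s$ are those sent at times $s'\ge0$ with $s'+T_{ij}\le\min\{s,\theta_i\}$. By (1), such times satisfy $s'\le\theta_j$. By induction, $j$ had its nominal view at $s'$ and sent its nominal message. This proves the claim.

The configuration at time $t$ under this schedule is therefore $y[\theta]$, so $y[\theta]\in S$.

To obtain bounded measurable functions, take $\eta>0$ and $\iota=\eta T_{\min}/(1+\eta)$, and put $q(s)=\iota\lfloor s/(\iota(1+\eta))\rfloor$. For a cut $\theta$,

$$q(\theta_i)-q(\theta_j)\le T_{ij}/(1+\eta)+\iota\le T_{ij}.$$

Hence the functions $y_i\circ q$ form a piecewise constant $T$-safe plan of duration $(1+\eta)(t+\iota)$. This is below $L$ for small $\eta$. □

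*Remark 2:* The proof uses one step increase of the delay on each link, with no loss or reordering. Late start commands are not needed if agents stay at $x_i^0$ until their first message arrives.

## IV. Main Results

### A. Anti-Delay Protocol Development

Each agent knows its label, its in-neighbors, its own problem data, and the time. The set $\mathcal X$ and the funnel are common knowledge. Messages are time-stamped. When its view first becomes nonempty, an agent sends a greeting on every outgoing edge. It maintains a virtual position $\xi_i$ through epochs $r=1,2,\dots$, each with three steps.

1) *Report.* After finishing epoch $r-1$, agent $i$ issues its $r$th report. For $r=1$, it does so after hearing from all in-neighbors. The report lists each $j\in\mathcal N_i$ with the largest transit time $T^r_{ij}$ observed so far on that edge. The first report also contains $x_i^0$ and the problem data of agent $i$. Every agent forwards every report on first receipt.

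2) *Plan.* The agent waits until it holds its own $r$th report and the $r$th report of every agent listed in an $r$th report that it holds. By Assumption 2, it then holds all $n$ of them. All agents thus obtain the same vector $T^r$. By a common rule, specified in the proofs below, they compute the same continuous $T^r$-safe plan $y^r$. It has duration $L_r>0$ and starts where $y^{r-1}$ ends.

3) *Move.* The agent sets $\xi_i=y_i^r(s_i^r)$, where

$$s_i^r=\min\Big\{L_r,\ \min_{j\in\mathcal N_i}\big(\hat s^r_{ij}+T^r_{ij}\big)\Big\}.\tag{5}$$

Here $\hat s_{ij}^r$ is the largest value of $s_j^r$ received so far, or $0$ if there is none. Before the plan is known, $s_i^r=0$. The agent sends $s_i^r$ whenever it changes, which happens finitely often. It finishes the epoch when $s_i^r=L_r$.

From $\xi_i$, the agent forms a reference $p_i$ that initially equals $x_i^0$. Fix a smooth kernel $K\ge0$ with support in $[0,1]$ and integral one. The input

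$$u_i(t)=\int_0^1K''(s)\,p_i(t-s)\,ds\quad\text{gives}\quad x_i(t)=\int_0^1K(s)\,p_i(t-s)\,ds.\tag{6}$$

Since the kernel is common to all agents, $x(t)$ is an average of $p=\mathrm{col}(p_i)$ over $[t-1,t]$. If $p(t)\to x^*$, the protocol converges.

*Lemma 2:* At every time, $\xi=y^r[\theta]$ for some $r$ and some $\theta\in\Theta(T^r)$, and all agents have finished the epochs before $r$. Under a schedule bounded by $T$, we have $T^r\le T$. Moreover, the time $t_r$ at which the last agent finishes epoch $r$ satisfies $t_r\to\infty$ and

$$t_r\le t_{r-1}+D+\kappa_rL_r,\qquad \kappa_r\to1,\tag{7}$$

where $t_0$ is the time by which all first reports have been issued.

*Proof:* Let $r$ be the latest epoch whose plan some agent has computed, or $r=1$ if there is none. All agents have finished the earlier epochs, so $\xi_i=y_i^r(s_i^r)$ for all $i$. The $s_j^r$ are nonnegative and nondecreasing in time, so (5) gives $s_i^r\le s_j^r+T_{ij}^r$. This proves the first statement.

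Let $T_{ij}^\infty\le T_{ij}$ be the supremum of the transit times of all messages on $(j,i)$, and let $\kappa_r=\max T_{ij}^\infty/T_{ij}^r$. All agents know $y^r$ by time $t'=t_{r-1}+D$. We claim that

$$s_i^r(t)\ge\min\{L_r,(t-t')/\kappa_r\}.$$

This is trivial for $t\le t'$. For later times, it follows inductively from (5) and $\hat s_{ij}^r(t)\ge s_j^r(t-\kappa_rT_{ij}^r)$. This gives the inequality in (7).

An agent issues report $r+1$ only after receiving report $r$ of another agent. Since the delays are bounded below, the report times tend to infinity. Every transit time is thus eventually counted, so $T^r\to T^\infty$ and $\kappa_r\to1$. □

### B. Equality Constraints: The Funnel Threshold

For $z\in\mathbb R^{nd}$, define

$$W_T(z)=\min_{o\in\mathbb R^{nd}}\ \max_{\theta\in\Theta_1(T)}\Big|\sum_iA_i(\theta_iz_i+o_i)\Big|,\qquad W^*(T)=W_T(\Delta).\tag{8}$$

The minimum is attained, because the objective is a coercive function of $\sum_iA_io_i$. The function $W_T$ is a seminorm in $z$. It is nondecreasing and positively homogeneous in $T$.

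*Theorem 1:* Consider (3) and (4a) under Assumptions 1–3.

1) If a protocol guarantees $|e(x(t))|\le\varepsilon$ at a time $t\ge0$ under every schedule, then under the nominal schedule of any $T$,

$$W_T\big(x(t)-x^0\big)\le(t+2D)\,\varepsilon.\tag{9}$$

Hence a protocol that respects $\psi$ can converge under this schedule only if $\liminf_{t\to\infty} t\psi(t)\ge W^*(T)$.

2) For every funnel $\psi$ there is a protocol, independent of $T$, that respects $\psi$ and has the following property. If $\liminf t\psi(t)>W^*(T)$, then under every schedule bounded by $T$, $x(t)=x^*$ for all large $t$.

3) Suppose that $A_i\Delta_i\ne0$ for some $i$. A protocol that respects $\psi$ and converges under every schedule exists if and only if $t\psi(t)\to\infty$.

*Proof:* 1) Let $z=x(t)-x^0$, and let $y$ be the plan of Lemma 1 for $S=\{|e|\le\varepsilon\}$. Put

$$o_i=Dz_i+\int_0^L\big(y_i(s)-x_i^0\big)\,ds.$$

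For $\theta\in\Theta_1(T)$ we have $|\theta_i|\le D$, so

$$\int_{-D}^{L+D}\big(y_i(s+\theta_i)-x_i^0\big)\,ds=\theta_iz_i+o_i .$$

Since $e(x^0)=0$, it follows that

$$\Big|\sum_iA_i(\theta_iz_i+o_i)\Big|=\Big|\int_{-D}^{L+D}e\big(y[\theta+s\mathbf 1]\big)\,ds\Big|\le(L+2D)\varepsilon .$$

The vector $o$ does not depend on $\theta$, so letting $L\downarrow t$ proves (9). The second claim follows from the continuity of $W_T$.

2) We run a virtual motion along $\Delta$ with violation at most one, and then scale it to fit the funnel. Let $\xi$ start at $0$, and let $P_r=r(r+1)/2$.

In epoch $r$, put $W_r=W^*(T^r)$ and $D_r=D(T^r)$. Let $o$ be the least-norm minimizer in (8) for $T^r$ and $\Delta$. Define

$$C_r=1+\sum_i\big(D_r^2|A_i\Delta_i|+D_r|A_io_i|\big),\qquad B_r=C_r\sqrt r,\qquad \omega_r=W_r+r^{-1/2},$$

$$\varphi(s)=\frac1{B_r}\int_{s-B_r}^s\min\{r,\max\{0,s'/\omega_r\}\}\,ds'.$$

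The function $\varphi$ rises from $0$ to $r$ on $[0,L_r]$, where $L_r=r\omega_r+B_r$. Its derivative lies in $[0,1/\omega_r]$ and is Lipschitz with constant $1/(\omega_rB_r)$. The plan

$$y_i^r(s)=\big(P_{r-1}+\varphi(s)\big)\Delta_i+\varphi'(s)\,o_i\tag{10}$$

leads from $P_{r-1}\Delta$ to $P_r\Delta$. Write a cut as $\theta+s\mathbf 1$ with $\theta\in\Theta_1(T^r)$. Expanding around $s$ and using $\sum_iA_i\Delta_i=0$ gives

$$\Big|\sum_iA_iy_i^r(s+\theta_i)\Big|\le\varphi'(s)W_r+\frac{C_r}{\omega_rB_r}\le\frac{W_r+r^{-1/2}}{\omega_r}=1 .$$

Let $\xi_i^{[R]}$ denote $\xi_i$ stopped when agent $i$ finishes epoch $R$. By Lemma 2, at every time $\xi^{[R]}$ equals either $\xi$ or $P_R\Delta$. In both cases, $|\sum_iA_i\xi_i^{[R]}|\le1$. For $t\ge0$, use the reference

$$p_i(t)=x_i^0+\frac{\xi_i^{[R(t)]}(t)}{P_{R(t)}},\qquad R(t)=\min\{R\ge1:\ P_R\,\psi(t+1)\ge1\}.\tag{11}$$

Then $|e(p(t))|\le\psi(t+1)$, so by (6) the protocol respects $\psi$.

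Now let the schedule be bounded by $T$. Taking $\theta=0$ in (8) gives $|\sum_iA_io_i|\le W_r\le W^*(T)$. Since $o$ has least norm, both $o$ and $C_r$ are bounded in $r$. Thus $L_r\le rW^*(T)+O(\sqrt r)$.

Choose $W^*(T)<w'<w''<\liminf t\psi(t)$. By (7) and $P_R/P_{R-1}\to1$, there is a constant $c$ with $t_R\le w'P_{R-1}+c$ for all $R\ge1$. For large $t$,

$$P_{R(t)-1}<1/\psi(t+1)\le(t+1)/w'',$$

and therefore $t_{R(t)}<t$. All agents have then finished epoch $R(t)$, so $p(t)=x^*$.

3) Every schedule is bounded by some $T$, so part 2) gives sufficiency. For necessity, note that $\sum_iA_i\Delta_i=0$, so some $i\neq1$ has $A_i\Delta_i\ne0$. The two cuts with $\theta_i=\pm T_{\min}$ and all other entries zero give $W^*(T)\ge T_{\min}|A_i\Delta_i|>0$. Now apply part 1) to $\kappa T$ and let $\kappa\to\infty$. □

*Remark 3:* Suppose that $|\cdot|$ is the maximum norm and that $[A_1,\dots,A_n]$ has full row rank. Let $\delta_i^k$ be the $k$th entry of $A_i\Delta_i$. By (2), $\theta^{\mathrm T}\delta^k$ ranges over $[-M_T(-\delta^k),M_T(\delta^k)]$. The offset $o$ can center all these intervals at once, so

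$$W^*(T)=\max_k\ \tfrac12\big(M_T(\delta^k)+M_T(-\delta^k)\big).\tag{12}$$

Thus every protocol pays the cost of carrying the reallocated quantity through the network and back, whatever its messages encode.

### C. Inequality Constraints: The Optimal Rate

Let $h^k$ be the $k$th component of $h$, and let $I=\{k:h^k(x^*)=0\}$. For $k\in I$, let the row vector $c_k=(c_{k1},\dots,c_{kn})$ be the derivative of $h^k$ at $x^*$, split by agents. Let $\bar c=\max_{k\in I}\|c_k\|$.

Nonnegative vectors $\lambda_1,\dots,\lambda_n\in\mathbb R^I$, not all zero, are *blocking prices at rate $\gamma\ge0$* if

$$\sum_{k\in I}\lambda_{ik}c_{ki}=0\quad\forall i\in\mathcal V,\qquad\quad\lambda_j\le \mathrm e^{\gamma T_{ij}}\lambda_i\quad\forall(j,i)\in\mathcal E.\tag{13}$$

The first condition says that, at its own prices, an agent cannot change the value of the linearized slack by moving. The second limits the value lost when slack is passed along an edge.

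Define $\gamma^*(T)$ as the infimum of the rates at which blocking prices exist, with $\gamma^*=\infty$ if there are none. A finite infimum is attained, by normalization and compactness. It is also positive. Indeed, at $\gamma=0$ all $\lambda_i$ would equal one vector $\lambda\ne0$ with $\sum_k\lambda_kc_k=0$. This is impossible, because convexity gives $c_k(x^0-x^*)\le-\sigma$ for all $k\in I$.

*Theorem 2:* Consider (3) and (4b) under Assumptions 1–3.

1) Let $\gamma^*(T)<\infty$ and $\varepsilon\ge0$. If a protocol guarantees $h(x(t))\le\varepsilon$ at a time $t\ge0$ under every schedule, then under the nominal schedule of $T$,

$$\bar c\,\|x(t)-x^*\|+\varepsilon\ \ge\ \sigma\,\mathrm e^{-\gamma^*(T)(t+2D)}.\tag{14}$$

2) There is an all-time feasible protocol, independent of $T$, such that under every schedule bounded by $T$,

$$\limsup_{t\to\infty}\frac1t\ln\|x(t)-x^*\|\le-\gamma^*(T).\tag{15}$$

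3) If $h$ is affine, an all-time feasible protocol that reaches $x^*$ in finite time under every schedule exists if and only if $\gamma^*=\infty$. This condition depends on neither the graph nor the delays.

The proof uses the alternative to (13). Let

$$\Lambda=\{w\in\mathbb R^n:\ w\ge0,\ \ w_j\le\mathrm e^{\gamma T_{ij}}w_i\ \ \forall(j,i)\in\mathcal E\}.$$

Call $\zeta\in\mathbb R^{nd}$ a *$(\gamma,T)$-direction* if

$$\sum_iw_i\,c_{ki}\zeta_i\le-\sum_iw_i\qquad\forall k\in I,\ w\in\Lambda.\tag{16}$$

Since $\Lambda$ is polyhedral, this is a finite linear system in $\zeta$. A solution remains a solution when $\gamma$ or $T$ decreases. Write $\bar x(a)=x^*+a(x^0-x^*)$.

*Lemma 3:* A $(\gamma,T)$-direction exists whenever $0<\gamma<\gamma^*(T)$. Moreover, for each integer $N\ge1$ there is a number $B(N)$, depending only on $N$ and the problem data, with the following property.

Let $\gamma>0$ and $D(T)\le N$, and let $\zeta$ be a $(\gamma,T)$-direction with $\|\zeta\|\le N$. Then for all $a\in(0,1]$ and $L>0$, there is a continuous plan of duration $L+B(N)$ from $\bar x(a)$ to $\bar x(a\mathrm e^{-\gamma L})$. It is $T$-safe for $\{h\le0\}$ and satisfies $\|y_i(s)-x_i^*\|\le a(1+\|\Delta\|)$.

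*Proof:* If $I$ is empty, $\zeta=0$ is a direction. Otherwise, consider the arrays $(\lambda_{ik})$ with total sum one whose columns $(\lambda_{ik})_{i}$ all lie in $\Lambda$. Their images $\big(\sum_k\lambda_{ik}c_{ki}\big)_{i}$ form a compact convex set. This set misses the origin, because $\gamma<\gamma^*$. Strict separation gives a $\zeta$ with $\sum_{i,k}\lambda_{ik}c_{ki}\zeta_i\le-1$ for all such arrays. Arrays with a single nonzero column yield (16).

For the second statement, use (16) and differentiability for $k\in I$, and continuity for $k\notin I$. They give a $\beta\in(0,1/N]$, depending only on $N$ and the data, such that

$$h\big(x^*+\mathrm{col}(w_i\zeta_i)\big)\le-\tfrac12\sum_iw_i\qquad\text{for all }w\in\Lambda\text{ with }w\le\beta .$$

Let $[s]$ denote $s$ clipped to $[0,L]$, and consider the plan

$$y_i(s)=x_i^*+\beta a\,\mathrm e^{-\gamma[s]}\zeta_i .$$

For a cut $\theta$, the weights $w_i=\beta a\,\mathrm e^{-\gamma[\theta_i]}$ belong to $\Lambda$. Hence this plan is $T$-safe. It leads from $\tilde x(a):=x^*+\beta a\zeta$ to $\tilde x(a\mathrm e^{-\gamma L})$.

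It remains to connect $\bar x(a)$ with $\tilde x(a)$. By convexity, $h\le-a\min\{\sigma,\beta/2\}$ on the segment between them. Its length is at most $a(1+\|\Delta\|)$. Traverse it in either direction at constant speed, with duration $B_1$. On any cut, the configuration is within $a(1+\|\Delta\|)N/B_1$ of the segment. Since $h$ is Lipschitz on bounded sets, the traversal is $T$-safe for some $B_1$ that depends only on $N$ and the data.

Join the three plans by pauses of length $N$, and take $B(N)=2B_1+2N$. □

*Proof of Theorem 2:* 1) Take blocking prices at rate $\gamma=\gamma^*(T)$. By strong connectivity, for each $k$ the numbers $\lambda_{ik}$ are either all zero or all positive. Discard the indices of the first kind, and scale so that the numbers $\mu_k=\lambda_{1k}$ sum to one. Define $\theta^k$ by

$$\lambda_{ik}=\mu_k\,\mathrm e^{-\gamma\theta_i^k}.$$

By (13), $\theta^k\in\Theta_1(T)$. Let $y$ be the plan of Lemma 1 for $S=\{h\le\varepsilon\}$, and put

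$$F(s)=\sum_k\mu_k\,c_k\big(y[\theta^k+s\mathbf 1]-x^*\big).$$

Convexity gives $c_k(x-x^*)\le h^k(x)$ for all $x$. Hence $F(s)\le\varepsilon$ for all $s$, and $F(s)\le-\sigma$ for $s<-D$. For $s\ge L+D$, $F(s)$ equals $F_+=\sum_k\mu_kc_k(x(t)-x^*)$.

Shifting the integration variable in each term and using (13), we obtain

$$\int_{\mathbb R}\mathrm e^{\gamma s}\big(F(s)-F_+\big)ds=\sum_i\Big(\sum_k\lambda_{ik}c_{ki}\Big)\int_{\mathbb R}\mathrm e^{\gamma s}\big(y_i(s)-x_i(t)\big)ds=0 .$$

All integrals converge, since $\gamma>0$ and the integrands vanish for large $s$. Inserting the bounds on $F$ gives

$$0\le(\varepsilon-F_+)\,\mathrm e^{\gamma(L+D)}-(\sigma+\varepsilon)\,\mathrm e^{-\gamma D}.$$

Since $-F_+\le\bar c\|x(t)-x^*\|$, letting $L\downarrow t$ proves (14).

2) Use the protocol of Section IV-A with $p=\xi$. Epoch $r$ starts at $\bar x(a_{r-1})$, where $a_0=1$.

Let $N_r$ be the largest $N\le r$ with $B(N)\le\sqrt r$. Let $\gamma_r$ be the largest $\gamma\in\{1/r,2/r,\dots,r\}$ that admits a $(\gamma,T^r)$-direction of norm at most $N_r$. If both exist and $D(T^r)\le N_r$, use the plan of Lemma 3 with the least-norm direction and $L=r$. Otherwise, set $\gamma_r=0$ and use the constant plan of duration $r$. In either case,

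$$a_r=a_{r-1}\mathrm e^{-\gamma_rr},\qquad L_r\le r+\sqrt r .$$

Lemma 2, (6), and convexity show that the protocol is all-time feasible.

Let the schedule be bounded by $T$, and fix $0<\gamma<\gamma^*(T)$. A $(\gamma,T)$-direction exists, and it serves for every $T^r\le T$ and every smaller rate. Since $N_r\to\infty$, we have $\gamma_r\ge\gamma-1/r$ for large $r$. Together with (7), this gives

$$\ln a_R\le-(\gamma-o(1))R^2/2,\qquad t_{R+1}\le(1+o(1))R^2/2 .$$

For $t_R+1\le t\le t_{R+1}+1$, Lemma 3 and (6) give $\|x_i(t)-x_i^*\|\le a_R(1+\|\Delta\|)$. Thus the left side of (15) is at most $-\gamma$. Now let $\gamma\uparrow\gamma^*(T)$.

3) By (13), $\gamma^*<\infty$ exactly when there is a nonempty $J\subseteq I$ such that every agent $i$ has a solution of $\sum_{k\in J}\lambda_{ik}c_{ki}=0$ with all $\lambda_{ik}>0$. This condition involves neither the graph nor the delays. When it holds, (14) excludes arrival in finite time.

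Suppose that it fails. For each nonempty $J\subseteq I$, Stiemke's theorem gives an agent $i$ and a vector $\zeta_i$ with $c_{ki}\zeta_i\le0$ for all $k\in J$, strictly for some $k$. From a feasible point with active set $J$, a small move of this agent along $\zeta_i$ preserves feasibility and strictly shrinks the active set. A similar creation of slack is used for flows in [14].

At most $|I|$ such moves lead from $x^*$ to a strictly feasible point $x'$. Traverse the segment from $x^0$ to $x'$ slowly, and then undo these moves one at a time, with pauses of length $D(T^1)$. A feasible move by a single agent is safe for every delay vector. The whole plan is therefore $T^1$-safe and can be executed as the only epoch. □

*Remark 4:* Two cases of (13) have closed forms. For two agents, rescaling $\lambda_2$ gives

$$\gamma^*=\frac{\min d_H(\lambda_1,\lambda_2)}{T_{12}+T_{21}},\qquad d_H(\lambda_1,\lambda_2)=\ln\max_k\frac{\lambda_{1k}}{\lambda_{2k}}+\ln\max_k\frac{\lambda_{2k}}{\lambda_{1k}}.$$

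Here $d_H$ is Hilbert's projective metric. The minimum runs over nonzero, nonnegative solutions of the equations in (13) with a common support, and $k$ runs over that support.

On a complete graph with all delays equal to $\tau$, writing $\lambda_{ik}=\mu_k(1+\epsilon_{ik})$ shows that a finite $\gamma^*$ equals

$$\frac1\tau\ln\frac{1+\eta}{1-\eta}.$$

Here $\eta$ is the least number such that scaling the blocks $c_{ki}$ by factors in $[1-\eta,1+\eta]$ can make the active gradients positively dependent. The optimal rate is thus set by a blockwise version of the distance to ill-posedness [20].

## V. Extensions

### A. Fully Distributed Case

We now enforce every funnel with $t\psi(t)\to\infty$ without circulating problem data. Let the graph be undirected and $|\cdot|$ Euclidean. Suppose that agent $i$ obtains an estimate $\hat x_i(t)$ of $x_i^*$ from some solver, for instance the protocol of [1] run on virtual agents.

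Replacing $\psi$ by $\min\{\psi(t),(1+t)^{-1/2}\}$, we may assume $\psi(t)\le(1+t)^{-1/2}$. For $r\ge1$, put

$$m_r=\inf_{s\ge r}s\,\psi(s+1),\qquad\eta_r=m_r^{-1/4},\qquad P_R=\sum_{r=1}^R\eta_r^2 .$$

Then $\eta_r$ is nonincreasing and tends to zero. Since $m_r\le\sqrt r$, both $\sum\eta_r$ and $\sum\eta_r^2$ diverge. Choose the local weights

$$\nu_i=\frac1{2i(i+1)},\qquad w_{ij}=\min\Big\{\frac{\nu_i}{2|\mathcal N_i|},\frac{\nu_j}{2|\mathcal N_j|}\Big\},\qquad\eta_{ir}=\min\Big\{\eta_r,\frac{\nu_i}{1+\|A_i\|^2}\Big\}.$$

Agent $i$ starts from $\xi_i^0=0$ and $\rho_i^0=0\in\mathbb R^l$. Its greeting contains $\rho_i^0$ and $\nu_i/|\mathcal N_i|$. Once it has completed round $r-1$ and received $\rho_j^{r-1}$ from all neighbors, it performs round $r$:

$$\begin{aligned}\tilde\rho_i^r&=\rho_i^{r-1}+\nu_i^{-1}\sum_{j\in\mathcal N_i}w_{ij}\big(\rho_j^{r-1}-\rho_i^{r-1}\big),\\ d_i^r&=\chi_i^r\,\eta_r^2\,(\hat x_i-x_i^0)-\eta_{ir}A_i^{\mathrm T}\tilde\rho_i^r,\\ \xi_i^r&=\xi_i^{r-1}+d_i^r,\qquad\rho_i^r=\tilde\rho_i^r+\nu_i^{-1}A_id_i^r .\end{aligned}\tag{17}$$

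Here $\chi_i^r=1$ if this choice gives $\|\rho_i^r\|\le1$, and $\chi_i^r=0$ otherwise. The agent then sends $\rho_i^r$. Its reference and input are (11) and (6), with rounds in place of epochs.

*Theorem 3:* Consider (3) and (4a) under Assumptions 1–3, with an undirected graph, the Euclidean norm, and $t\psi(t)\to\infty$. The protocol (17) respects $\psi$, whatever the estimates are. It converges under every schedule for which $\hat x_i(t)\to x_i^*$ for all $i$.

*Proof:* The vector $\tilde\rho_i^r$ is a convex combination of the $\rho_j^{r-1}$. If $\chi_i^r=0$, then $\rho_i^r=(I_l-\eta_{ir}\nu_i^{-1}A_iA_i^{\mathrm T})\tilde\rho_i^r$, and this matrix has norm at most one. Hence $\|\rho_i^r\|\le1$ for all $i$ and $r$. Summing (17) gives

$$A_i\xi_i^{r}=\nu_i\rho_i^{r}-\sum_{j\in\mathcal N_i}\sum_{k<r}w_{ij}\big(\rho_j^k-\rho_i^k\big).\tag{18}$$

At any time, the round counts $r_i$ of neighbors differ by at most one. This remains true after capping them at $R$. When (18) with $r=r_i$ is summed over $i$, all edge terms cancel except at most one per edge. Therefore

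$$\Big\|\sum_iA_i\xi_i^{r_i}\Big\|\le\sum_i\nu_i+\sum_{\{i,j\}}2w_{ij}\le\frac32\sum_i\nu_i\le1 .$$

As in Theorem 1, the protocol respects $\psi$.

Now suppose that the estimates converge. The time of round $r$ tends to infinity with $r$, so the estimates used in (17) also converge. Put

$$\nu=\sum_i\nu_i,\qquad\bar\rho^r=\nu^{-1}\sum_i\nu_i\rho_i^r,\qquad\delta_r^2=\sum_i\nu_i\|\rho_i^r-\bar\rho^r\|^2,\qquad G=\sum_iA_iA_i^{\mathrm T}.$$

By (18), $\nu\bar\rho^r=\sum_iA_i\xi_i^r$. This vector lies in the range of $G$, where $G$ is positive definite.

The averaging step in (17) is a lazy, irreducible, reversible Markov operator. It preserves the weighted mean and contracts the weighted deviation by a factor $q<1$. Hence

$$\delta_r\le q\,\delta_{r-1}+O(\|d^r\|).\tag{19}$$

Since $d^r=O(\eta_r)$, we get $\delta_r\to0$. For large $r$ we have $\eta_{ir}=\eta_r$, and then

$$\nu(\bar\rho^r-\bar\rho^{r-1})=-\eta_rG\bar\rho^{r-1}+O(\eta_r^2+\eta_r\delta_{r-1}).$$

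Thus $\|\bar\rho^r\|\le(1-c\eta_r)\|\bar\rho^{r-1}\|+o(\eta_r)$ for some $c>0$. As $\sum\eta_r=\infty$, it follows that $\bar\rho^r\to0$, and so $\rho_i^r\to0$. Consequently, $\chi_i^r=1$ for large $r$, and $d^r=o(\eta_r)$.

By (19) and the monotonicity of $\eta_r$,

$$\sum_{r\le R}\eta_r\delta_{r-1}=O\Big(\sum_{r\le R}\eta_r\|d^r\|\Big)=o(P_R).$$

With $S_R=\sum_{r\le R}\eta_r\bar\rho^{r-1}$, summing the steps $d_i^r$ therefore gives

$$\xi_i^R=P_R\Delta_i-A_i^{\mathrm T}S_R+o(P_R).$$

Multiplying by $A_i$ and summing over $i$ yields $GS_R=o(P_R)$. Since $S_R$ lies in the range of $G$, we obtain $S_R=o(P_R)$. Hence $\xi^R/P_R\to\Delta$.

Finally, the delays are bounded. So there is a $c'\in(0,1)$ such that, for large $t$, all agents have completed round $r=\lceil c't\rceil\le t$ by time $t$. Moreover,

$$P_r\,\psi(t+1)\ge r\eta_r^2\,m_r/t\ge c'\sqrt{m_r}\to\infty .$$

Thus $R(t)\le r$ for large $t$, while $R(t)\to\infty$. By (11), $p(t)\to x^*$. □

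### B. Constant Delays Without a Common Clock

The limits do not arise only from changing delays. Call a protocol *clock-free* if shifting all times in an agent's view shifts its messages and its motion by the same amount. Time-invariant protocols, such as those of [1] and [2] switched on agent by agent, are clock-free. Local timers are allowed. Call a schedule *constant* if its delays are constant and $\min_it_i^\circ=0$.

*Theorem 4:* Under Assumptions 1–3, consider clock-free protocols, and impose the requirements of Definition 3 for constant schedules only.

1) For (4a), a protocol that respects $\psi$ satisfies, under the nominal schedule of $T$,

$$W_T\big(x(t)-x^0\big)\le\int_0^t\psi(s)\,ds+2D\psi(t).\tag{20}$$

If some $A_i\Delta_i\ne0$, a protocol that respects $\psi$ and converges under all constant schedules exists if and only if $\int_0^\infty\psi=\infty$.

2) For (4b), every all-time feasible protocol obeys (14) with $\varepsilon=0$ whenever $\gamma^*(T)<\infty$. One such protocol achieves (15) under every constant schedule, where $T$ is its delay vector.

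*Proof:* We use the shifting method of [16]. Let $x(\cdot)$ be the nominal trajectory. Let $\theta$ satisfy (1) strictly, with $m=\max_i\theta_i\ge0$. Start agent $i$ at time $m-\theta_i$, and use the positive constant delays $T_{ij}+\theta_j-\theta_i$.

The resulting execution is the nominal one with agent $i$ postponed by $m-\theta_i$. Its configuration at time $m$ is $x[\theta]$. Hence $|e(x[\theta])|\le\psi(m)$ in case (4a), and $h(x[\theta])\le0$ in case (4b). These bounds extend to all cuts with $m\ge0$, by continuity along the segment from $m\mathbf 1$ to $\theta$. For $m<0$, we have $x[\theta]=x^0$.

Now use the plan $y_i(s)=x_i(\min\{s,t\})$ in the first parts of the proofs of Theorems 1 and 2. The proof of (14) is unchanged. In the proof of (9), the norm of the integrand is zero for $m+s<0$ and at most $\psi(\min\{m+s,t\})$ otherwise, where $0\le m\le D$. This gives (20). If $\psi$ is integrable, convergence forces $W^*(T)\le\int_0^\infty\psi$, which fails for large $T$.

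For the converse, let $t_i^{\mathrm a}$ be the time at which agent $i$ sends its greeting, and let $\theta_i=t-t_i^{\mathrm a}$ be its timer. The greeting from $j$ arrives at the timer reading

$$\tilde T_{ij}=T_{ij}+t_j^{\mathrm a}-t_i^{\mathrm a}\ge0 .$$

At all times, $\theta\in\Theta(\tilde T)$ and $\max_i\theta_i=t$. The agents circulate $\tilde T$ and the data as in Section IV-A. Each agent has all reports by the timer reading $s_0=\max\tilde T_{ij}+\tilde D$, where $\tilde D=D(\tilde T)$. Cycle lengths are unchanged, so $\tilde D>0$. The agents can now follow any $\tilde T$-safe motion that begins at $s_0$ by setting $p_i=y_i(\theta_i)$.

For (4a), take $y_i=x_i^0+\varphi\Delta_i$, where $\varphi=0$ up to $s_0$ and afterward

$$\varphi(s)=\min\Big\{1,\ \frac{\int_{s_0}^s\psi(s'+\tilde D+1)\,ds'}{\tilde D\sum_i|A_i\Delta_i|}\Big\}.$$

Since $t-\tilde D\le\theta_i\le t$,

$$|e(p(t))|=\Big|\sum_iA_i\Delta_i\big(\varphi(\theta_i)-\varphi(t)\big)\Big|\le\psi(t+1).$$

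So the protocol respects $\psi$. If $\int_0^\infty\psi=\infty$, then $\varphi$ reaches one.

For (4b), the substitution $\lambda_i\mapsto\mathrm e^{\gamma t_i^{\mathrm a}}\lambda_i$ in (13) shows that $\gamma^*(\tilde T)=\gamma^*(T)$. The proof of Lemma 3 allows zero delays. Join the plans from the proof of Theorem 2, computed with $T^r=\tilde T$, by pauses of length $\tilde D$. The $r$th piece lasts $r+O(\sqrt r)$, so (15) follows as before. □

### C. Velocity Absence and Integrator Chain Systems

The lower bounds use nothing about the dynamics beyond continuity of the motion, and the input (6) uses no velocity measurement. For a chain $x_i^{(n_i)}=u_i$ that starts at rest, replacing $K''$ by $K^{(n_i)}$ in (6) produces the same positions. Theorems 1–4 therefore hold for the velocity-free agents and the heterogeneous integrator chains of [1]. Local feedback on the tracking error can be added without changing these trajectories.

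## VI. Analytical Examples

### A. Example 1: Funnel Threshold

Take the five-agent network and the scalar constraint of [1, Sec. VI]. The graph is a tree with edges $\{1,2\}$, $\{2,3\}$, $\{1,4\}$, and $\{4,5\}$. Their round-trip times are $0.3$, $0.6$, $0.6$, and $0.8$, and $D=1.2$.

Let all agents start at $[0,0,1]^{\mathrm T}$, and choose payoffs whose optimal rendezvous point is $[0.5,-1,1]^{\mathrm T}$. Both points satisfy the constraint, and

$$(A_i\Delta_i)_i=(-0.5,\ 1.5,\ -2,\ 3.5,\ -2.5).$$

The four edges must carry $0.5$, $2$, $1$, and $2.5$ units. By (12),

$$W^*=\tfrac12(0.3\cdot0.5+0.6\cdot2+0.6\cdot1+0.8\cdot2.5)=1.975 .$$

With these delays, convergence is compatible with the funnel $2/(1+t)$ but not with $1.9/(1+t)$. Under a constant tolerance of $0.01$, (9) shows that no protocol arrives before $t=195.1$.

### B. Example 2: Dispatch With an Emission Cap

Two generators minimize $2x_1^2+x_2^2/2$ subject to the demand $x_1+x_2\ge2$ and the cap $x_1+4x_2\le5$. They start at $(3,0)$. Both constraints are active at $x^*=(1,1)$.

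The blocking prices are multiples of $\lambda_1=(1,1)$ and $\lambda_2=(4,1)$, so

$$\gamma^*=\frac{\ln4}{T_{12}+T_{21}}.$$

In the long run, no all-time feasible protocol gains more than a factor of four per round trip.

Now take $n$ generators with emission factors $\epsilon_i>0$ and symmetric delays, with both constraints active. Then (13) requires $\lambda_{i1}/\lambda_{i2}=\epsilon_i$, which forces $|\ln(\epsilon_i/\epsilon_j)|\le2\gamma T_{ij}$ on every edge. The prices $\lambda_i=(\epsilon_i^{1/2},\epsilon_i^{-1/2})$ show that this condition suffices. Hence

$$\gamma^*=\max_{(j,i)\in\mathcal E}\frac{|\ln(\epsilon_i/\epsilon_j)|}{2T_{ij}} .$$

The optimal rate is set by the best link between dissimilar generators, however slow the other links are.

## VII. Conclusion

For agents that start at rest at a feasible point, safety under all delays and start times imposes a speed limit that no computation can remove. For a coupled equality constraint, the limit is the funnel $W^*/t$. For smooth convex inequality constraints and a strictly feasible start, it is the exponential rate $\gamma^*$. Protocols that know no delay bound match both limits.

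The boundary case $\liminf t\psi(t)=W^*$ is not decided here. We also do not know whether the exact constants can be attained without exchanging problem data. Disturbances and uncertain nonlinear agent dynamics remain to be treated.
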